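# Greedy Is Nearly Optimal for Coverage with Bounded Overlaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model for discovering visual patterns selects sets of at most $K$ elements, no two sharing more than $t$, so as to maximize their union. We determine how well this problem can be approximated, up to logarithmic factors, for all $K$ and $t$. The greedy algorithm has ratio $A+1$, where $A=\binom{K-1}{t+1}$, and every polynomial-time algorithm has ratio $\Omega(A/\ln^5A)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Thus the best ratio is exponential in $K$ when $t$ is a fixed fraction of $K$, whereas known results on set packing give only linear hardness. The proof turns any graph of maximum degree $k$ into a placement of rooks in a $k$-dimensional grid, while nearly preserving its independence ratio.

## 1 Introduction

Methods that mine weakly labeled images must choose, from many redundant candidates, some that are both representative and different from each other. Song, Lee, Jegelka and Darrell [17] model this as a covering problem. Each candidate patch $b$ has a neighborhood $\Gamma(b)$ of at most $K$ similar patches, and a selection $S$ has value
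$$F(S)=|\Gamma(S)|,\qquad \Gamma(S)=\bigcup_{b\in S}\Gamma(b).$$
Two candidates conflict if their neighborhoods overlap in more than $t$ patches. The experiments in [17] use $t=K/20$. The greedy algorithm is shown there to have ratio $\Delta+2$, where $\Delta$ is the maximum degree of the conflict graph.

That analysis allows any conflict graph. But the conflicts come from the same neighborhoods as the objective, and such graphs are rare. One with $n$ vertices has a description of $O(nK\log(nK))$ bits, so most large graphs of degree well above $K$ never occur. One might therefore hope for a ratio polynomial in $K$, as in the case $t=0$. What is the best ratio that an efficient algorithm can achieve, as a function of $K$ and $t$?

In this work, we answer the question up to logarithmic factors. We first let overlapping patches be identical patches, and treat more general overlaps in Section 3. Call $S$ *$t$-feasible* if $|\Gamma(b)\cap\Gamma(b')|\le t$ for all distinct $b,b'\in S$. Let $\mathrm{OPT}_t$ be the largest value of such a selection. Our result also covers comparison with $\mathrm{OPT}_s$ for any stricter threshold $s$.

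**Theorem 1.** *Fix $0\le s\le t\le K-2$. Let $A$ be the largest number of $(t+1)$-subsets of $[K-1]$ with pairwise intersections of size at most $s$.*

*(a) The greedy algorithm returns a $t$-feasible $S$ with $\mathrm{OPT}_s\le(A+1)F(S)$. For $s\ge1$ and worst-case tie-breaking, this factor is exact.*

*(b) There are absolute constants $c>0$ and $A_0$ with the following property. If $A\ge A_0$ and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm finds, with probability at least $2/3$, a $t$-feasible $S$ with*
$$\mathrm{OPT}_s\le \frac{cA}{\ln^5A}\,F(S).$$

The ordinary problem is $s=t$, where $A=\binom{K-1}{t+1}$. For $t=\lfloor\theta K\rfloor$ with fixed $0<\theta<1$, the optimal ratio is therefore $2^{(H(\theta)+o(1))K}$, where $H$ is the binary entropy. At $\theta=1/20$ the exponent is about $0.286K$.

The main tool concerns rooks. A *line* of the grid $\Sigma^k$ in direction $i$ is obtained by fixing every coordinate except the $i$th. Two distinct points *attack* each other if they share a line. Let $\nu(P)$ be the size of a largest non-attacking subset of $P\subseteq\Sigma^k$. The *independence ratio* of a graph is its independence number divided by its number of vertices.

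**Theorem 2.** *There is an absolute constant $C$ such that the following holds for every sufficiently large fixed $k$. Given a graph $G_0$ of maximum degree at most $k$ and independence ratio $\alpha$, a randomized polynomial-time algorithm outputs $P\subseteq\Sigma^k$ with $|\Sigma|\ge|V(G_0)|$ and at most two points on each line. With probability at least $0.9$,*
$$\frac\alpha2\le\frac{\nu(P)}{|\Sigma|^{k-1}}\le C\alpha\ln^3k .$$

In short, rook placements of dimension $A$ are nearly as hard as arbitrary graphs of degree $A$, and we show that neighborhoods of size $K$ suffice to encode them.

### 1.1 Related work

**Set packing.** For $k$-set packing, Hazan, Safra and Schwartz [10] proved hardness $\Omega(k/\log k)$, and Lee, Svensson and Thiery [12] proved $\Omega(k)$. The threshold was recently determined to be $(1/4+o(1))k$ [16]. Adding $t$ common elements to every set transfers these bounds to our problem, giving $\Omega(K-t)$. Fernau, López-Ortiz and Romero [6] study kernels for *set packing with $t$-overlap*, which maximizes the number of selected sets. We know of no published hardness for either objective that is superlinear in $K$.

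**Rooks.** Firman and Spoerhase [7] study the three-dimensional rook problem through a gadget reduction. If attacks are colored by direction, no cycle uses a color exactly once. Babai conjectured that such colorings, with at most two edges of each color at a vertex, force bounded chromatic number. Davies, Hatzel and Yepremyan [5] disproved this. We need more, namely a way to transfer the independence ratio of an arbitrary input graph.

**Random sparsification.** Our source of hardness is the theorem of Bhangale and Khot [4], which builds on [1]. Thinning a dense instance at random is a standard step [1, 18], but here the thinning must itself produce non-attacking sets. We use random greedy matchings [3], together with the random-order counting argument of Radhakrishnan [15] and Linial and Luria [13]. We also borrow the ideas of low-rank approximation [9], of encoding part of an independent set [11], and of tracking a potential under conditioning [2].

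## 2 Approach

We first analyze the greedy algorithm and derive the hardness result from Theorem 2. We then prove Theorem 2 in two stages: we build a dense set of grid points that reflects the input graph, and we thin it out.

**The greedy algorithm.** The algorithm repeatedly picks an available candidate of largest gain and deletes all candidates in conflict with it. We refine the usual charging argument [8] by charging to single elements.

*Proof. (Theorem 1(a))* Let $b_j$ be the $j$th pick, $S^j=\{b_1,\dots,b_j\}$, and $U_j=\Gamma(b_j)\setminus\Gamma(S^{j-1})$. Let $O$ be an optimal $s$-feasible selection, and let $O_j$ consist of its members, other than $b_j$, that are deleted in step $j$. Each $o\in O_j$ had gain at most $|U_j|$ before that step. Hence
$$|\Gamma(o)\setminus\Gamma(S^j)|\le|U_j\setminus\Gamma(o)|.$$
Fix $u\in U_j$. Each $o\in O_j$ with $u\notin\Gamma(o)$ covers a $(t+1)$-subset of $\Gamma(b_j)\setminus\{u\}$. These subsets pairwise share at most $s$ elements, so there are at most $A$ such $o$. Therefore
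$$F(O)\le F(S)+A\sum_j|U_j|=(A+1)F(S).$$

For tightness, let $s\ge1$ and take a prime $p\ge K$. The graphs $X$ of the $p^2$ affine maps $[K-1]\to\mathbb F_p$ pairwise share at most one element. In each $X$, choose $A$ subsets $W$ as in the definition of $A$. Using new elements $u_X$ and $u_{X,W}$, form the neighborhoods
$$X\cup\{u_X\},\qquad\{u_X\},\qquad W\cup\{u_{X,W}\}.$$
The last two kinds together are $s$-feasible and cover at least $(A+1)p^2$ elements. Until $X\cup\{u_X\}$ is picked, its gain is at least that of every other neighborhood built from $X$. So greedy may pick all neighborhoods of the first kind, and it then covers at most $p^2+Kp$ elements. Let $p\to\infty$. ∎

**From rooks to neighborhoods.** We use the following theorem [4]. There is an absolute $c_0>0$ such that, for every sufficiently large fixed $k$, approximating the independence number of graphs of maximum degree $k$ within $c_0k/\ln^2k$ is NP-hard under randomized reductions.

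*Proof. (Theorem 1(b))* Put $k=A$, and let $W_1,\dots,W_k\subseteq[K-1]$ be as in the definition of $A$. Apply Theorem 2 to $G_0$. Each $x\in P$ becomes a candidate with neighborhood
$$\Gamma(x)=\big\{\,\big(j,(x_i)_{i:\,j\notin W_i}\big):j\in[K]\,\big\}.\tag{1}$$
For $x\ne x'$,
$$|\Gamma(x)\cap\Gamma(x')|=\Big|\bigcap_{i:\,x_i\ne x'_i}W_i\Big|.$$
This is $t+1$ if the points attack each other, and at most $s$ otherwise. So $t$-feasible, $s$-feasible and non-attacking all mean the same thing.

Let $K_1$ count the indices $j\in[K]$ that lie in at most one $W_i$. The index $K$ shows that $K_1\ge1$. For non-attacking $S$, each such index contributes exactly $|S|$ elements to $\Gamma(S)$. Every other index contributes at most $|\Sigma|^{k-2}$. Thus
$$K_1|S|\le F(S)\le K_1|S|+K|\Sigma|^{k-2}.$$
Suppose an algorithm has ratio $\zeta$, and boost its success probability by repetition. Since $\alpha\ge1/(k+1)$, for large $G_0$ its output satisfies
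$$\frac{\alpha}{2\zeta}\le\frac{F(S)}{K_1|\Sigma|^{k-1}}\le2C\alpha\ln^3k$$
with probability at least $2/3$. This estimates $\alpha$ within a factor $4C\zeta\ln^3k$. By [4], $\zeta=\Omega(k/\ln^5k)$. ∎

**Labeling the lines of a grid.** We now begin the proof of Theorem 2. Throughout, $k$ is large and fixed, and $\varepsilon=k^{-2}$. Taking disjoint copies, we may assume that $G_0$ is large. The notation $o(1)$ refers to its size.

First we make the graph regular. Take $2k$ copies of $G_0$. For each vertex of degree $d$, join its first $k$ copies to its last $k$ copies by a $(k-d)$-regular bipartite graph. The result $G_1$ is $k$-regular, with independence ratio between $\alpha/2$ and $\alpha$. Next, replace each vertex by $k^2$ independent twins and each edge by a complete bipartite graph. The resulting graph $G$ has degree $D=k^3$. Let it have $n$ vertices and $m=nD/2$ edges, and write $E(v)$ for the edges at $v$.

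The graph $G$ has an independent set of size at least $\alpha n/2$. Moreover,
$$\text{every set of }\beta n\text{ vertices spans at least }\frac mk\Big(\frac{\beta^2}{\alpha}-\beta\Big)\text{ edges.}\tag{2}$$
Indeed, let $y_u\in[0,1]$ be the fraction of the twins of $u$ in the set. Then (2) follows from $\sum y_u^2\le\sum y_u$ and the Motzkin–Straus inequality [14],
$$\sum_u y_u^2+2\sum_{uu'\in E(G_1)}y_uy_{u'}\ge\frac{(\sum_u y_u)^2}{\alpha|V(G_1)|}.$$

Identify the edges of $G$ with $\mathbb Z_m$, and put
$$q=m^{k^2},\qquad\Sigma=\mathbb Z_m^{k-1}\times[q],\qquad L=|\Sigma|^{k-1}.$$
Write the $j$th coordinate of a point as $x_j=((y_{j,i})_{i\ne j},z_j)$. Choose independent uniformly random functions $\rho_1,\dots,\rho_k:[q]^{k-1}\to\mathbb Z_m$. A line $\ell$ in direction $i$ receives the label
$$\lambda(\ell)=\rho_i\big((z_j)_{j\ne i}\big)+\sum_{j\ne i}y_{j,i}.$$
Let $\ell_i(x)$ be the line through $x$ in direction $i$. For a vertex $v$, and any line $\ell$ in direction $i$, define
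$$\begin{aligned}
\mathcal L_v&=\{\text{lines with label in }E(v)\},\\
\Omega_v&=\{x:\ell_j(x)\in\mathcal L_v\text{ for all }j\},\\
\ell^v&=\{x\in\ell:\ell_j(x)\in\mathcal L_v\text{ for all }j\ne i\}.
\end{aligned}$$
The following facts hold for every choice of $\rho$.

- Each label occurs on $L/m$ lines of each direction. So $\mathcal L_v$ has $N=2L/n$ lines in each direction.
- On $\ell$, for fixed $z_i$, the vector $(y_{i,j})_{j\ne i}$ corresponds bijectively to the other $k-1$ labels. So $|\ell^v|=Q:=qD^{k-1}$. The set $\ell^v$ does not depend on $\rho_i$.
- For $\ell\in\mathcal L_v$ we have $\ell^v=\ell\cap\Omega_v$. Hence $|\Omega_v|=NQ$, and the $k$ labels of a uniform point of $\Omega_v$ are independent and uniform in $E(v)$.

**Large sets contain many attacks.** Consider a family $f$ of functions $f_v:\Omega_v\to[0,1]$. Let $\langle f\rangle$ be its average over $v$ and $x\in\Omega_v$. For $\ell\in\mathcal L_v$, let $a_v(\ell)$ be the average of $f_v$ on $\ell^v$. Define
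$$\mathcal E(f)=\mathbb E_\ell\big[a_v(\ell)\,a_w(\ell)\big],$$
where $\ell$ is uniform among all $kL$ lines and $vw=\lambda(\ell)$.

**Lemma 1.** *With probability $1-o(1)$ over $\rho$, every such family with $\mu:=\langle f\rangle\ge640\,\alpha\ln k$ satisfies*
$$\mathcal E(f)\ge\frac{\mu^2}{128\,\alpha k\ln k}.$$

The proof replaces the $a_v$ by functions that are defined on all lines and are too simple to correlate with the labels.

**Definition 1 (Simple function).** For $h:\mathcal L_v\to\mathbb R$, put $\|h\|^2=N^{-1}\sum_\ell h(\ell)^2$. For any line $\ell$ in direction $i$, put
$$T_vh(\ell)=\frac1Q\sum_{x\in\ell^v}\sum_{j\ne i}h(\ell_j(x)).$$
A function is *$v$-simple* if it is obtained by clipping $T_vh$ to $[0,1]$, for some $h$ with $\|h\|\le2$.

*Proof. (Lemma 1)* **Step 1: simple functions do not detect labels.** We show that the following holds with probability $1-o(1)$:

> $(*)$ Let $i$ be a direction, $e=vw$ an edge, $g$ a $v$-simple function and $g'$ a $w$-simple function. Let $\varphi$ be $g$, $g'$ or $\min(g,g')^2$. Among lines of direction $i$, the average of $\varphi$ on those labeled $e$ is within $\varepsilon$ of its overall average.

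Fix $i$, $e$ and all $\rho_j$ with $j\ne i$. This determines the map taking $h$ to the restriction of $T_vh$ to direction $i$, since that map uses $h$ only on the other directions. Each row of its matrix has $(k-1)Q$ nonzero entries, all equal to $1/Q$. Give its range the root-mean-square norm. Its squared singular values then sum to
$$N(k-1)/Q\le\Lambda:=k\,m^{(k-1)^2}q^{k-2}.$$

Put $\eta=\varepsilon/(48m)$. At most $\Lambda/\eta^2$ singular values exceed $\eta$, and none exceeds $\sqrt\Lambda$. Discard the smaller ones, take an $\eta$-net in the remaining space, and clip. This gives a $3\eta$-net for the $v$-simple functions on direction $i$. The net is independent of $\rho_i$, and its size is at most
$$\big(1+4\sqrt\Lambda/\eta\big)^{\Lambda/\eta^2}=\exp\big(o(q^{k-1})\big),$$
by the choice of $q$. The same holds for $w$.

For a fixed $[0,1]$-valued $\varphi$, its average on the lines labeled $e$ is an average of $q^{k-1}$ independent $[0,1]$-valued variables, one for each argument of $\rho_i$. Its expectation is the overall average. By Hoeffding's inequality, a deviation above $\varepsilon/2$ has probability at most $2\exp(-\varepsilon^2q^{k-1}/2)$. Take a union bound over $i$, $e$ and pairs of net points. Replacing $g,g'$ by their net points changes the overall average by at most $12\eta$, and the average on label $e$ by at most $12m\eta$. These sum to at most $\varepsilon/2$, which proves $(*)$.

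**Step 2: line averages are nearly simple.** Let $B$ be the linear map $f_v\mapsto a_v$, with the root-mean-square norm on $\Omega_v$ and the norm of Definition 1 on $\mathcal L_v$. Its adjoint is $B^*h(x)=\sum_jh(\ell_j(x))$. Hence $BB^*=I+T_v$ on $\mathcal L_v$.

Write $a_v=a'+a''$, where $a'$ is the component along the singular values $\sigma$ of $B$ with $\sigma^2>2$. Then $\|a''\|^2\le2\|f_v\|^2$. Also $a'=T_vh$ on $\mathcal L_v$ for some $h$ with
$$\|h\|\le\sup_{\sigma^2>2}\frac{\sigma}{\sigma^2-1}\,\|f_v\|\le\sqrt2.$$
Let $g_v$ be the resulting simple function, and put $r_v=a_v-g_v$ on $\mathcal L_v$. Clipping cannot increase the distance to $a_v$, so $\|r_v\|^2\le2\|f_v\|^2$.

A uniform line with a uniform endpoint $v$ of its label has the same distribution as a uniform vertex $v$ with a uniform line of $\mathcal L_v$. Since $|\mathcal L_v|=kN$ and $f_v^2\le f_v$, under this distribution
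$$\mathbb E\,a_v(\ell)=\mu,\qquad\mathbb E\,r_v(\ell)^2\le2\mu/k.\tag{3}$$

**Step 3: counting attacks.** Now draw a line $\ell$ and a randomly oriented edge $vw$ *independently*. Put
$$\gamma=\mathbb E\,g_v(\ell),\qquad Z=\mathbb E\min\big(g_v(\ell),g_w(\ell)\big)^2.$$
By $(*)$, (3) and $\alpha\ge1/(k+1)$, we have $\gamma\ge\mu-\sqrt{2\mu/k}-\varepsilon\ge\mu/2$.

On every line labeled $vw$,
$$a_va_w+r_v^2+r_w^2\ge\tfrac14\min(g_v,g_w)^2.$$
Indeed, either one of $|r_v|,|r_w|$ exceeds half the minimum, or both $a_v$ and $a_w$ are at least half of it. Averaging, and using $(*)$ and (3), gives
$$\mathcal E(f)\ge(Z-\varepsilon)/4-4\mu/k\ge Z/4-5\mu/k.\tag{4}$$

Let $\beta_\tau=\Pr[g_v(\ell)>\tau]$. Apply (2) to each set $\{v:g_v(\ell)>\tau\}$ and average over $\ell$. By convexity,
$$Z\ge\frac1k\int_0^12\tau\Big(\frac{\beta_\tau^2}{\alpha}-\beta_\tau\Big)d\tau.$$
Here $\int_0^12\tau\beta_\tau\,d\tau=\mathbb E\,g_v(\ell)^2\le\gamma$. By Cauchy–Schwarz,
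$$\frac{\gamma^2}4\le\Big(\int_{\gamma/2}^1\beta_\tau\,d\tau\Big)^2\le\ln\frac2\gamma\int_0^1\tau\beta_\tau^2\,d\tau.$$
Since $\gamma\ge320\,\alpha\ln k\ge2/k$, we obtain
$$Z\ge\frac1k\Big(\frac{\gamma^2}{2\alpha\ln k}-\gamma\Big)\ge\frac{\mu^2}{16\,\alpha k\ln k}.$$
Substituting in (4) and using $\mu\ge640\,\alpha\ln k$ completes the proof. ∎

**Placing the rooks.** Next we replace each $\Omega_v$ by a non-attacking subset that occupies almost all lines of $\mathcal L_v$. Its points are strongly dependent, but they obey nearly the same upper tail bound as an independent sample.

**Lemma 2.** *For every $\rho$ and $v$, one can sample in polynomial time a non-attacking set $M_v\subseteq\Omega_v$ such that $|M_v|\ge(1-\varepsilon)N$ with probability $1-o(1)$, and*
$$\mathbb E\,e^{|M_v\cap Y|}\le\exp\big(2|Y|/Q+\varepsilon N\big)\qquad\text{for every fixed }Y\subseteq\Omega_v.$$

The proof uses the following case of [3, Theorem 2.1]. Fix $k$ and $\xi>0$. Take a $k$-uniform, $Q$-regular hypergraph on $kN$ vertices in which two vertices lie in at most one edge, and suppose $Q/\ln^5N\to\infty$. Repeatedly pick a uniform edge disjoint from all earlier picks. With probability $1-o(1)$, for all $j\le(1-\xi)N$, the number of edges available after $j$ picks is $(1+o(1))NQ(1-j/N)^k$.

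*Proof. (Lemma 2)* View the lines of $\mathcal L_v$ as vertices and the points of $\Omega_v$ as edges. The cited theorem applies because $Q\ge q\ge N^{1/k}$. By dominated convergence, we can choose a constant $\xi>0$ with
$$2\xi+\int_0^1\ln\big(1+6k\xi p^{-k}\big)\,dp\le\varepsilon/2.\tag{5}$$
Put $J=\lceil(1-\xi)N\rceil$ and $p_j=1-j/N$. Run the process for $J$ steps. If, for some $j<J$, fewer than $(1-\xi)NQp_j^k$ points are available after $j$ picks, return $\emptyset$ instead. This happens with probability $o(1)$. Every non-attacking $J$-set $M$ then satisfies
$$\Pr[M_v=M]\le J!\prod_{j=0}^{J-1}\big((1-\xi)NQp_j^k\big)^{-1}.\tag{6}$$

Give the points of $Y$ weight $e$ and all other points weight $1$. The total weight is $\omega=NQ+(e-1)|Y|$. Consider a second process, which picks available points with probability proportional to weight. Its first $J$ picks form $M$ with probability
$$J!\,e^{|M\cap Y|}\;\mathbb E\prod_{j<J}\omega_j^{-1}\ \ge\ J!\,e^{|M\cap Y|}\prod_{j<J}(\mathbb E\,\omega_j)^{-1}.\tag{7}$$
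Here the expectation is over a uniform ordering of $M$, and $\omega_j$ is the weight available after its first $j$ points. The inequality is Jensen's, applied to the exponential and then to the logarithm.

Suppose that $x\notin M$ and all $k$ lines of $x$ meet $M$. They meet it in $k$ distinct points, so $x$ is available after $j$ steps with probability at most $(1-j/J)^k\le p_j^k$. There are at most $N+k\xi NQ\le2k\xi NQ$ other points. Hence $\mathbb E\,\omega_j\le\omega(p_j^k+6k\xi)$.

The probabilities in (7) sum to at most $1$. Together with (6), this gives
$$\sum_{|M|=J}\Pr[M_v=M]\,e^{|M\cap Y|}\le\prod_{j<J}\frac{\omega}{NQ}\cdot\frac{1+6k\xi p_j^{-k}}{1-\xi}\le\exp\Big(\frac{2|Y|}Q+\frac{\varepsilon N}2\Big).$$
The last step uses (5), whose integrand is decreasing. The outcome $M_v=\emptyset$ adds at most $1$, which is absorbed by a further factor $e^{\varepsilon N/2}$. ∎

Sample the sets $M_v$ independently. Let $P_v$ consist of the points of $M_v$ whose $k$ labels are distinct, and output $P=\bigcup_vP_v$. The sets $P_v$ are disjoint, because distinct edges share at most one endpoint. A line labeled $vw$ contains at most one point of $P_v$, at most one of $P_w$, and no other point of $P$.

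**Bounding the non-attacking sets.** It remains to show that thinning does not create solutions much better than those of $G$.

**Lemma 3.** *If $\rho$ satisfies the conclusion of Lemma 1, then $\mathbb E\,\nu(P)=O(\alpha\ln^3k)\,nN$, with an absolute implied constant.*

We reveal an optimal solution one vertex of $G$ at a time. If the solution is large, Lemma 1 forces each step to rule out many points, and a nonnegative potential falls too fast.

*Proof. (Lemma 3)* Let $S$ be a largest non-attacking subset of $P$, chosen by a fixed rule. Put $S_v=S\cap P_v$ and $\delta=\mathbb E|S|/(nN)\le1$. We may assume $\delta\ge10^5\alpha\ln k$. Then $\delta\ge1/k$ and $\varepsilon\le\delta/10$.

For $R\subseteq V(G)$, write $S_R=(S_u)_{u\in R}$. For $x\in\Omega_v$, define
$$f^R_v(x)=\begin{cases}Q\Pr[x\in S_v\mid S_R]&\text{if }v\notin R,\\0&\text{if }v\in R,\end{cases}\qquad\tilde f^R=\tfrac18\min(f^R,8).$$
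Order the vertices uniformly at random, independently of $P$, and let $R_r$ be the first $r$ of them. We consider $0\le r\le n/(100\ln k)$.

**Step 1: truncation keeps much of the mass.** Fix $R$ with $|R|=r$. For a tuple $\psi=(\psi_u)_{u\in R}$ of point sets, let $Y(\psi)$ be the set of pairs $(v,x)$ with $f^R_v(x)>8$ when $S_R=\psi$. If that event is impossible, let $Y(\psi)$ be empty. Let $X(\psi)$ count the pairs in $Y(\psi)$ with $x\in M_v$.

Condition on $(M_u)_{u\in R}$. For each $\psi$, independence and Lemma 2 give
$$\mathbb E\exp\big(X(\psi)-2|Y(\psi)|/Q\big)\le e^{\varepsilon nN}.$$
Multiply by $\delta^{|\psi|}$, where $|\psi|=\sum_u|\psi_u|$, and sum over all tuples with $\psi_u\subseteq M_u$. These weights sum to at most $(1+\delta)^{rN}\le e^{\delta rN}$. Keep only the term $\psi=S_R$, remove the conditioning, and apply Jensen's inequality:
$$\mathbb E\,X(S_R)\le\frac2Q\,\mathbb E|Y(S_R)|+\mathbb E|S_R|\ln\frac1\delta+\varepsilon nN+\delta rN.$$

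By the definition of $f^R$, the quantity $nN\,\mathbb E\langle f^R\mathbf 1_{f^R>8}\rangle$ is the expected number of pairs in $Y(S_R)$ with $x\in S_v$. It is therefore at most $\mathbb E\,X(S_R)$. Also $8\,\mathbb E|Y(S_R)|/Q\le\mathbb E|S|=\delta nN$. Now average over $R=R_r$, for which $\mathbb E|S_R|=\delta rN$. We get
$$\mathbb E\langle f^R\mathbf 1_{f^R>8}\rangle\le\frac\delta4+\varepsilon+\frac rn\,\delta(\ln k+1)\le0.37\,\delta.$$
Since $\mathbb E\langle f^R\rangle=(1-r/n)\delta\ge0.99\,\delta$, it follows that $\mathbb E\langle\tilde f^R\rangle\ge\delta/16$.

By Lemma 1, every $[0,1]$-valued family $f$, whatever its mean, satisfies
$$\mathcal E(f)\ge\frac{\langle f\rangle^2-(640\,\alpha\ln k)^2}{128\,\alpha k\ln k}.$$
Convexity and our assumption on $\delta$ now give
$$\mathbb E\,\mathcal E(\tilde f^{R_r})\ge\frac{\delta^2}{2^{16}\alpha k\ln k}.\tag{8}$$

**Step 2: the potential.** Put $\eta=1/\ln k$ and $\Phi_r=\mathbb E\langle(f^{R_r})^{1-\eta}\rangle$. Then $\Phi_r\ge0$, and $\Phi_0\le\delta^{1-\eta}\le e\delta$ by concavity.

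Condition on $R=R_r$ and $S_R$, and fix $(v,x)$ with $\phi:=f_v^R(x)>0$. Let $w$ be the next vertex, and put $\phi'=f_v^{R\cup\{w\}}(x)$. For each $w$, the conditional mean of $\phi'$ is at most $\phi$. Hence $\mathbb E(\phi')^{1-\eta}\le\phi^{1-\eta}$.

Since $\phi>0$, the lines $\ell_i(x)$ have labels $vw_i$ with distinct vertices $w_1,\dots,w_k$. Let $\pi_i$ be the average of $f^R_{w_i}$ on $\ell_i(x)^{w_i}$. If $w_i\in R$, then $\pi_i=0$. Otherwise $\pi_i$ is the conditional probability that $S_{w_i}$ meets $\ell_i(x)$, because $S_{w_i}$ has at most one point on that line. When $w=w_i$, this event forces $\phi'=0$. In that case Hölder's inequality gives
$$\mathbb E(\phi')^{1-\eta}\le(1-\pi_i)^\eta\phi^{1-\eta}\le(1-\eta\pi_i)\,\phi^{1-\eta}.$$
Averaging over $w$, the expected decrease at $(v,x)$ is at least $(\eta/n)\,\phi^{1-\eta}\sum_i\pi_i$.

Now $\phi^{1-\eta}\ge\tilde f_v^R(x)$, and each $\pi_i$ is at least the corresponding line average of $\tilde f^R$. Averaging over $(v,x)$ and using (8),
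$$\Phi_r-\Phi_{r+1}\ge\frac{\eta k}{n}\,\mathbb E\,\mathcal E(\tilde f^{R_r})\ge\frac{\delta^2}{2^{16}n\alpha\ln^2k}.$$
This holds for at least $n/(100\ln k)$ values of $r$, while the total decrease is at most $e\delta$. Hence $\delta=O(\alpha\ln^3k)$. ∎

*Proof. (Theorem 2)* For fixed $k$ the grid has polynomial size, so the construction takes polynomial time. Recall that $nN=2L$. For large enough $C$, Lemmas 1 and 3 and Markov's inequality give the upper bound with probability at least $0.95$.

For the lower bound, take an independent set $I$ of $G$ with $|I|\ge\alpha n/2$. The set $\bigcup_{v\in I}P_v$ is non-attacking. At most a fraction $\binom k2/D\le1/(2k)$ of the points of $\Omega_v$ have a repeated label. By Lemma 2 and Jensen's inequality, $M_v$ contains at most $(1/k+\varepsilon)N$ of them in expectation. Hence $\mathbb E(N-|P_v|)\le2N/k$. By Markov's inequality, with probability at least $1-4/k$,
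$$\nu(P)\ge|I|N/2\ge\alpha L/2.\qquad∎$$

## 3 Consequences

In this section, we consider (1) maximizing the number of selected sets, (2) neighborhoods that come from a nearest-neighbor search, and (3) patches that overlap without being identical. All hardness statements assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and that $k$ is sufficiently large. Table 1 summarizes the main bounds.

**Packing with overlaps.** Theorem 2 and [4] show that the rook problem in dimension $k$ is hard to approximate within $\Omega(k/\ln^5k)$. This carries over to the problem of [6].

**Corollary 1.** *Let $t\le K-2$ and $k=\binom K{t+1}$. The best polynomial-time ratio for $K$-set packing with $t$-overlap lies between $\Omega(k/\ln^5k)$ and $k$.*

*Proof.* Use (1) with $W_1,\dots,W_k$ ranging over all $(t+1)$-subsets of $[K]$. The feasible packings are exactly the non-attacking sets, which gives the lower bound. Any maximal packing has ratio $k$, because each $(t+1)$-subset of a chosen set lies in at most one set of an optimal packing. ∎

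| Problem | Hardness from set packing | Hardness proved here | Achievable ratio |
|---|---|---|---|
| Coverage, $t=\lfloor\theta K\rfloor$ | $\Omega(K)$ | $2^{(H(\theta)-o(1))K}$ | $2^{(H(\theta)+o(1))K}$ |
| Packing, fixed $t\ge1$ | $\Omega(K)$ | $\Omega(K^{t+1}/\ln^5K)$ | $O(K^{t+1})$ |
| Rooks in dimension $k$ | – | $\Omega(k/\ln^5k)$ | $k$ |

*Table 1: Approximation ratios.*

**Nearest-neighbor instances.** In [17], each patch is matched to its closest patch in every other image. Its neighborhood consists of those among the $K$ closest matches that lie in positively labeled images. Our hard instances arise in this way.

Put the candidates $x\in P$ in one positive image, and put the elements of (1) with index $j$ in a separate positive image for each $j\in[K]$. Add $K-1$ more positive images and $K$ negative images, each with one patch. Then $K$ is half the number of positive images, as in [17]. Within each image, use disjoint boxes. Set the feature distance to be

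- $2$ between each negative patch and each positive patch outside the first image,
- $3$ between each $x$ and the members of $\Gamma(x)$,
- $4$ between all other distinct patches.

This is a metric. Each $x$ receives exactly the neighborhood $\Gamma(x)$, and every other positive patch receives an empty one. The conflict graph has $\Delta\le A$. So the guarantee $\Delta+2$ of [17] is within a polylogarithmic factor of optimal even on instances produced by its own construction.

**Overlapping patches.** The model in [17] also counts distinct boxes as overlapping when they largely coincide. To cover this, let overlap be a given reflexive, symmetric relation on the patches of each image. Each neighborhood has at most one patch per image, and two candidates conflict if their patches overlap in more than $t$ images.

**Corollary 2.** *Suppose that the patches overlapping any one patch can be covered by $\kappa$ classes of mutually overlapping patches. Put $k=\kappa^{t+1}\binom K{t+1}$. Greedy has ratio at most $k+1$, and the problem over all such relations is hard to approximate within $\Omega(k/\ln^5k)$.*

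*Proof.* There are $k$ partial maps $\chi_1,\dots,\chi_k:[K]\to[\kappa]$ with a domain of size $t+1$. A candidate deleted by the pick $b_j$ determines such a map: choose $t+1$ patches of $\Gamma(b_j)$ that it overlaps, and record the classes. Candidates with the same map conflict. So $b_j$ deletes at most $k$ optimal candidates, each with gain at most that of $b_j$. This gives the ratio $k+1$.

For hardness, give each rook $x$ its own patch $(j,x)$ in every image $j\in[K]$. Let $(j,x)$ and $(j,x')$ overlap if there is an $a\in[\kappa]$ such that $\chi_i(j)=a$ whenever $x_i\ne x_i'$. For each fixed $a$ this is an equivalence relation, so $\kappa$ classes suffice. Attacking points overlap in $t+1$ images. Other distinct points overlap in at most $t$, since two different maps agree in at most $t$ places. Finally $F(S)=K|S|$, so this is the rook problem. ∎

Suppose now that planar boxes overlap when their intersection over union is at least a fixed $\tau\in(0,1)$. Then $\kappa$ can be taken to depend only on $\tau$. Indeed, rescale the axes so that the given box is the unit square. The boxes overlapping it form a compact family, on which intersection over union is uniformly continuous. Theorem 1 and Corollary 2 therefore give an optimal ratio of $2^{\Theta(K)}$ for planar boxes when $t=\lfloor\theta K\rfloor$.

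**Conclusion.** For coverage with bounded overlaps, no efficient algorithm improves on greedy by more than a factor polylogarithmic in greedy's own ratio, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We have not determined the exact power of the logarithm, or the exact exponent for planar boxes, and our reduction is randomized.

## References

[1] P. Austrin, S. Khot, and M. Safra. Inapproximability of vertex cover and independent set in bounded degree graphs. *Theory of Computing*, 7:27–43, 2011.

[2] B. Barak, P. Raghavendra, and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. In *FOCS*, 2011.

[3] P. Bennett and T. Bohman. A natural barrier in random greedy hypergraph matching. *Combin. Probab. Comput.*, 28, 2019. arXiv:1210.3581.

[4] A. Bhangale and S. Khot. UG-hardness to NP-hardness by losing half. *Theory of Computing*, 18(5):1–28, 2022.

[5] J. Davies, M. Hatzel, and L. Yepremyan. Counterexample to Babai's lonely colour conjecture. arXiv:2410.05199, 2024.

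[6] H. Fernau, A. López-Ortiz, and J. Romero. Kernelization algorithms for packing problems allowing overlaps. arXiv:1411.6915, 2014.

[7] O. Firman and J. Spoerhase. Hypergraph representation via axis-aligned point-subspace cover. arXiv:2111.13555, 2021.

[8] M. Fisher, G. Nemhauser, and L. Wolsey. An analysis of approximations for maximizing submodular set functions II. *Math. Prog. Study*, 8:73–87, 1978.

[9] A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 19:175–220, 1999.

[10] E. Hazan, S. Safra, and O. Schwartz. On the complexity of approximating $k$-set packing. *Computational Complexity*, 15:20–39, 2006.

[11] D. Kleitman and K. Winston. On the number of graphs without 4-cycles. *Discrete Math.*, 41:167–172, 1982.

[12] E. Lee, O. Svensson, and T. Thiery. Asymptotically optimal hardness for $k$-set packing and $k$-matroid intersection. arXiv:2409.17831, 2024.

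[13] N. Linial and Z. Luria. An upper bound on the number of high-dimensional permutations. *Combinatorica*, 34:471–486, 2014.

[14] T. Motzkin and E. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.*, 17:533–540, 1965.

[15] J. Radhakrishnan. An entropy proof of Bregman's theorem. *J. Combin. Theory Ser. A*, 77:161–164, 1997.

[16] *Settling the approximability of $k$-set packing, $k$-dimensional matching, and $k$-matroid intersection.* arXiv:2612.07662, 2026.

[17] H. O. Song, Y. J. Lee, S. Jegelka, and T. Darrell. Weakly-supervised discovery of visual pattern configurations. arXiv:1406.6507, 2014.

[18] L. Trevisan. Non-approximability results for optimization problems on bounded degree instances. In *STOC*, 2001.
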